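# UNIQUENESS AND MULTIPLICITY OF WEIGHTS FOR SPAN-REACHABLE RECURRENT NETS

Claude

*Autonomous unpublished manuscript*

Keywords: recurrent networks, identifiability, minimal realizations, initial states, synchrony.

## 1. Introduction

This paper is about recurrent nets, that is, discrete-time or continuous-time systems

$$\begin{array}{lcl} x^+ \text{ (or } \dot{x}) & = & \vec{\sigma}(Ax + Bu), \qquad x(0)=x_0, \\ y & = & Cx. \end{array} \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $\vec\sigma$ applies an odd function $\sigma$ to each coordinate, or *unit*. Renumbering the units and reversing their signs leaves the input/output (i/o) map unchanged. We ask which other changes of $A,B,C,x_0$ do so.

Albertini and Sontag [6] proved that, for suitable $\sigma$, there are no others among observable nets in which the rows of $B$ are nonzero and distinct up to sign (for $x_0=0$, see [3], [4]). This hypothesis on $B$ excludes every net in which some unit has no direct input, or in which two units share their input weights. For feedforward tanh nets, the uniqueness theorems of Sussmann [14] and Fefferman [9] were extended to arbitrary architectures by Vlačić and Bölcskei [16]. For recurrent nets, accessibility was studied in [2], and Defourneau and Petreczky [8] gave sufficient conditions for minimality. Vanelli and Hendrickx [15] allow units without direct input in a related model. Their result is local and generic, and it assumes a known graph and a net started at rest.

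We replace the hypothesis on $B$ by *span-reachability*: at some time, the reachable states do not all lie in one affine hyperplane. For $\sigma=\tanh$, $\sigma=\arctan$, and the other analytic activations described in Section 2, we find all minimal realizations of the i/o map of a span-reachable net that satisfies the two algebraic conditions on $(A,C)$ used in [6]. Nothing is assumed about the competing nets.

- In continuous time the minimal realization is unique up to signs and renumbering, even if it is not observable. For nets in which every unit depends on the input, this gives a necessary and sufficient test at each initial state (Theorem 1).
- In discrete time uniqueness can fail. The minimal realizations are the nets $(gA,B,C,x_0)$, where $g$ runs over an explicit finite group. Their number equals the number of states indistinguishable from $x_0$, and it can be $n!$. The weights are unique exactly when $(A,B,C)$ has no nontrivial sign-permutation symmetry (Theorem 2).

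For the same activations, Theorem 3 characterizes the weights that are identifiable from every initial state. When all units are connected to the input, it also characterizes those identifiable from almost every initial state. We ask more of $\sigma$ than [6] does, and Remark 3.6 shows that some such restriction is unavoidable.

## 2. The activation function σ

As in [6], $\sigma$ has property **IP** if $1,\sigma(\ell_1),\dots,\sigma(\ell_l)$ are linearly independent whenever $\ell_1,\dots,\ell_l$ are nonconstant affine functions on $\mathbb R$ that are distinct up to sign. The same then holds for affine functions on $\mathbb R^d$. To see this, restrict them to a line along which none is constant, through a point where $\ell_i\ne\pm\ell_j$ for all $i\neq j$.

Let $\mathcal F_d$ be the smallest real vector space of functions on $\mathbb R^d$ that contains the affine functions and is closed under $f\mapsto\sigma(f)$. We say that $\sigma$ has the *iterated independence property* (**IIP**) if, for every $d$, the functions $1,\sigma(f_1),\dots,\sigma(f_l)$ are linearly independent whenever $f_1,\dots,f_l\in\mathcal F_d$ are nonconstant and distinct up to sign. This implies **IP**.

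**Definition 2.1** An odd, real-analytic $\sigma:\mathbb R\to\mathbb R$ is *admissible*

- in continuous time, if it is globally Lipschitz and has property **IP**;
- in discrete time, if it is injective and has property **IIP**.

**Proposition 2.2** The functions $\tanh$ and $\arctan$ are admissible in both time domains.

For $\tanh$, property **IP** is due to Sussmann [14], and **IIP** is in substance the null-net property proved in [16]. Section 6 gives a short proof of **IIP** for both functions.

We write $M_i$ for row $i$ of a matrix $M$, and $\mathcal B_{n,k}$ for the set of $n\times k$ matrices whose rows are nonzero and distinct up to sign. The letter $\varepsilon$ stands for $\pm1$.

## 3. Statement of the main results

A *net* $\Sigma=(A,B,C,x_0)$ is a system (1) together with its initial state. Continuous-time inputs are measurable and locally essentially bounded. Two nets with the same $\sigma,m,p$ are *i/o equivalent* if every input produces the same output $y(t)$, $t\ge0$, in both. Two states of $(A,B,C)$ are *indistinguishable* if the nets started at them are i/o equivalent. A net is *observable* if no two distinct states are indistinguishable.

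Let $\Lambda^n$ be the group of signed permutation matrices. Its elements commute with $\vec\sigma$.

**Definition 3.1** The nets *equivalent* to $\Sigma$ are the nets $(T^{-1}AT,\,T^{-1}B,\,CT,\,T^{-1}x_0)$ with $T\in\Lambda^n$. Equivalence of triples $(A,B,C)$ is defined by omitting the last entry. A net with $n$ units is *identifiable* if every i/o equivalent net with at most $n$ units is equivalent to it.

**Definition 3.2** Let $X_t$ be the set of states reachable from $x_0$ at time exactly $t$, and let
$$W_t=\operatorname{span}\{x-x' \mid x,x'\in X_t\}.$$
The net is *span-reachable* if $W_t=\mathbb R^n$ for some $t$. A unit is *autonomous* if its trajectory is the same for all inputs.

A span-reachable net has no autonomous units.

A *coordinate subspace* is the span of some of the standard basis vectors $e_i$. Let $\mathcal O_{\rm c}(A,C)$ be the largest $A$-invariant coordinate subspace of $\ker C$. We shall use the condition
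$$\ker A\cap\ker C=0,\qquad \mathcal O_{\rm c}(A,C)=0. \tag{2}$$
When $B\in\mathcal B_{n,m}$, it is equivalent to observability [5]. In general it is weaker.

A *synchrony subspace* is a subspace defined by equations $w_i=\varepsilon w_j$, where $i=j$ is allowed. Equivalently, it is the span of vectors with entries $0,\pm1$ and disjoint supports. Since $\sigma$ is odd, $\vec\sigma$ maps each such subspace into itself. These are the synchrony and anti-synchrony subspaces of coupled cell theory [1], [12].

For a matrix $E$ with $n$ rows, let $\mathcal R(A,E)$ be the smallest $A$-invariant synchrony subspace containing $\operatorname{Im}E$. Define $\mathcal R_{\rm c}(A,E)$ likewise with coordinate subspaces. Thus $\mathcal R_{\rm c}(A,B)=\mathbb R^n$ means that a path of nonzero weights leads from the input to every unit.

Finally, put
$$\Gamma=\{T\in\Lambda^n\mid TB=B,\ CT=C\},\qquad \operatorname{Aut}(A,B,C)=\{T\in\Gamma\mid TA=AT\},$$
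and let $G$ be the largest subset of $\Gamma$ such that $AG\subseteq GA$. The sets $\{I\}$ and $GG$ have the same property, so $G$ is a subgroup of the finite group $\Gamma$.

**Remark 3.3** These objects can be computed from the weights. Let $R_0=0$, and let $R_{k+1}$ be the smallest synchrony subspace containing $AR_k+\operatorname{Im}E$. The sequence increases, and $R_n=\mathcal R(A,E)$. The same recursion with coordinate subspaces gives $\mathcal R_{\rm c}(A,E)$. The decreasing sequence $G_0=\Gamma$, $G_{k+1}=\{T\in G_k\mid AT\in G_kA\}$ ends at $G$.

The following theorems are proved in Section 5.

**Theorem 1** *In continuous time, let $\sigma$ be admissible and let $\Sigma$ have no autonomous units. The following are equivalent:*

1. *$\Sigma$ is identifiable;*
2. *$\Sigma$ is span-reachable and (2) holds;*
3. *$\mathcal R(A,[B,\,Ax_0])=\mathbb R^n$ and (2) holds.*

**Theorem 2** *In discrete time, let $\sigma$ be admissible, and let $\Sigma$ be span-reachable and satisfy (2). Then no net with fewer than $n$ units is i/o equivalent to $\Sigma$. Moreover:*

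*(a) The nets $\Sigma_g=(gA,B,C,x_0)$, $g\in G$, are i/o equivalent to $\Sigma$. Every i/o equivalent net with $n$ units is equivalent to $\Sigma_g$ for exactly one $g$.*

*(b) The states indistinguishable from $x_0$ are the $|G|$ distinct states $gx_0$. Hence $\Sigma$ is identifiable if and only if $x_0$ is distinguishable from every other state.*

*(c) Let $(A^{(k)},B^{(k)},C^{(k)})$, $k=1,\dots,r$, represent the equivalence classes of the triples that occur in i/o equivalent nets with $n$ units. Then*
$$\sum_{k=1}^r\frac1{|\operatorname{Aut}(A^{(k)},B^{(k)},C^{(k)})|}=1 .$$
*In particular, $r=1$ if and only if $\operatorname{Aut}(A,B,C)=\{I\}$.*

The formula in (c), and the orbit count that proves it, are modeled on the count of twists of a curve over a finite field [10]. The time shift takes the place of the Frobenius map.

**Theorem 3** *In either time domain, let $\sigma$ be admissible and fix $(A,B,C)$.*

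*(a) The net is span-reachable for every $x_0$ if and only if $\mathcal R(A,B)=\mathbb R^n$. It is identifiable for every $x_0$ if and only if $\mathcal R(A,B)=\mathbb R^n$ and (2) holds.*

*(b) Assume $\mathcal R_{\rm c}(A,B)=\mathbb R^n$. The net is span-reachable for almost every $x_0$ if and only if $[A,B]\in\mathcal B_{n,n+m}$. It is identifiable for almost every $x_0$ if and only if $[A,B]\in\mathcal B_{n,n+m}$, (2) holds, and, in discrete time, $G=\{I\}$.*

**Corollary 3.4** In either time domain, with $\sigma$ admissible, two observable span-reachable nets are i/o equivalent if and only if they are equivalent.

The condition $B\in\mathcal B_{n,m}$ says that the recursion for $\mathcal R(A,B)$ reaches $\mathbb R^n$ at its first step. For admissible $\sigma$, the theorem of [6] is therefore a special case of the corollary. Every controllable pair $(A,B)$ is covered as well.

**Remark 3.5** Let $n\ge2$, $A=I$, and $B=C^{\top}=(1,\dots,1)^{\top}$. This net satisfies (2) but is not observable. From $x_0=0$ it behaves like a single unit. Suppose instead that $x_0$ has distinct entries. In continuous time, Theorem 1 shows that the net is identifiable. In discrete time, $W_1=\mathbb R^n$ by **IP**, and $G$ consists of all permutation matrices. There are then exactly $n!$ inequivalent minimal realizations, and their weights form one class for each partition of $n$. In particular, $n$ uncoupled units cannot be told apart from a ring of $n$ units.

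**Remark 3.6** The assumptions on $\sigma$ made in [6] do not suffice for Theorem 3(a). Each family below satisfies (2) and $\mathcal R(A,B)=\mathbb R^2$, starts at $x_0=0$, and consists of pairwise inequivalent nets with one i/o map.

In continuous time, let $\sigma$ be odd, smooth and increasing, with $\sigma(s)=s$ for $|s|\le1/2$ and $\sigma(s)=\tanh s$ for $|s|\ge2$. It has property **IP**, because a linear relation for $\sigma$ gives one for $\tanh$ on a half-line, and so on $\mathbb R$. For $0<a\le1/2$ take
$$\dot x_1=\sigma(u),\qquad \dot x_2=\sigma(ax_1-x_2),\qquad y=x_2/a .$$
The function $z=ax_1-x_2$ solves $\dot z=a\sigma(u)-\sigma(z)$, so $|z|\le a$. Hence $\dot y=x_1-y$ for every $a$.

In discrete time, let $\sigma(s)=s/\sqrt{1+s^2}$. It is analytic and injective. It has property **IP**, because $\sigma(bs+\beta)$ has a single singularity in the upper half-plane, is unbounded there, and that point determines $\pm(b,\beta)$. For $a>0$ and $b=(1+a^2)^{-1/2}$ take
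$$x_1^+=\sigma(bu),\qquad x_2^+=\sigma(ax_1),\qquad y=x_2/(ab).$$
Then $y(0)=y(1)=0$ and $y(t+2)=\sigma(u(t))$ for every $a$.

**Remark 3.7** At a given initial state, we do not classify continuous-time nets with autonomous units, or discrete-time nets that are not span-reachable. Lemma 5.1 gives necessary conditions for identifiability that apply to them too.

## 4. The span of the reachable states

In this section and the next, $\sigma$ is admissible. In discrete time we let $t\ge0$ and put $t^+=t+1$. In continuous time we let $t>0$ and put $t^+=t$.

We use the following construction twice. Suppose that nonconstant functions $z_i$ are attached to some of the units. Group these units into classes by equality of the $z_i$ up to sign. For a class $K$, fix $k\in K$ and write $z_i=\varepsilon_iz_k$ for $i\in K$. The *class vector* is $e_K=\sum_{i\in K}\varepsilon_ie_i$. The class vectors span a synchrony subspace, and for every row vector $\lambda$,
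$$\sum_{i\in K}\lambda_i\sigma(z_i)=(\lambda e_K)\,\sigma(z_k).$$

**Proposition 4.1** For every net, $W_{t^+}$ is a synchrony subspace, and:

(a) $AW_t+\operatorname{Im}B\subseteq W_{t^+}$.

(b) If $w_i=\varepsilon w_j$ on $W_{t^+}$, and $w_i$ does not vanish identically there, then $B_i=\varepsilon B_j$ and $A_ix=\varepsilon A_jx$ for all $x\in X_t$.

In continuous time, $W_t$ is the same space $W$ for all $t>0$, and the conclusion of (b) also holds for $x=x_0$.

*Proof in discrete time.* Regard $z_i=A_ix(t)+B_iu(t)$ as a function of $u(0),\dots,u(t)$. It belongs to $\mathcal F_{m(t+1)}$. Let $\Delta$ be spanned by the class vectors of the nonconstant $z_i$. A row vector $\lambda$ annihilates $W_{t+1}$ exactly when $\sum_i\lambda_i\sigma(z_i)$ is constant. By **IIP**, this happens exactly when $\lambda e_K=0$ for all $K$. So $W_{t+1}=\Delta$.

The differences of values of $(z_1,\dots,z_n)$ lie in $\Delta$ and span $AW_t+\operatorname{Im}B$, which gives (a). The hypothesis of (b) implies $z_i=\varepsilon z_j$. The conclusion follows because $u(t)$ can be varied independently of $x(t)$.

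*Proof in continuous time.* The vector fields $F_u(s,x)=(1,\vec\sigma(Ax+Bu))$, $u\in\mathbb R^m$, are analytic and complete on $\mathbb R^{1+n}$. Their orbit $M$ through $(0,x_0)$ consists of all points
$$\Phi(s_1,\dots,s_k)=e^{s_kF_{u_k}}\circ\dots\circ e^{s_1F_{u_1}}(0,x_0),\qquad s_j\in\mathbb R .$$
By the orbit theorem [11], [13], $M$ is a connected immersed analytic submanifold to which every $F_u$ is tangent.

Each map $\Phi$ is analytic. It sends the points of the hyperplane $\sum s_j=t$ that have all $s_j>0$ into $\{t\}\times X_t$. Hence, for $t>0$,
$$\text{a linear function constant on } X_t \text{ is constant on } \{x\mid(t,x)\in M\}. \tag{3}$$

Let
$$V=\{v\in\mathbb R^n\mid (0,v)\text{ is tangent to }M\text{ at every point}\}.$$
Call unit $i$ *active* if $B_i\ne0$ or $A_iV\ne0$. For active $i$, the function $z_i=A_ix+B_iu$ is nonconstant on $M\times\mathbb R^m$. Let $\Delta$ be spanned by the class vectors of these functions. If $z_i=\varepsilon z_j$, then
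$$B_i=\varepsilon B_j,\qquad A_ix=\varepsilon A_jx\ \text{ on } M,\qquad A_iv=\varepsilon A_jv\ \text{ for } v\in V, \tag{4}$$
the last by differentiation. We show that $\Delta\subseteq V\subseteq W_t\subseteq\Delta$.

*Step 1: $\Delta\subseteq V$.* Take $(s,x)\in M$ outside the zero sets of those functions $(A_i-\varepsilon A_j)x$ that do not vanish identically on $M$. Such points are dense in $M$. Let $(\lambda_0,\lambda)$ annihilate the tangent space at this point.

For $v\in V$, the iterated Lie brackets of the constant field $(0,v)$ with $F_u$ are tangent to $M$. Their values at $(s,x)$ are the successive derivatives of $r\mapsto F_u(s,x+rv)$ at $r=0$. By analyticity,
$$\lambda_0+\sum_i\lambda_i\,\sigma(A_ix+A_iv+B_iu)=0\qquad\text{for all }(v,u)\in V\times\mathbb R^m .$$
The terms of inactive units are constant. For active units, the arguments of $\sigma$ are nonconstant affine functions of $(v,u)$. By (4) and the choice of $(s,x)$, two of them agree up to a sign $\varepsilon$ exactly when $z_i=\varepsilon z_j$. So **IP** gives $\lambda e_K=0$ for every class $K$. Thus $(0,e_K)$ is tangent to $M$ on a dense set, and everywhere by continuity.

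*Step 2: $V\subseteq W_t$.* Let $\xi$ be the trajectory for the zero input, so that $(t,\xi(t))\in M$. If $v\in V$, then $(t,\xi(t)+rv)\in M$ for small $r$, since this is an integral curve of a field tangent to $M$. By (3), every $\lambda$ that annihilates $W_t$ annihilates $v$.

*Step 3: $W_t\subseteq\Delta$.* For any input, $w=x-\xi$ solves
$$\dot w=\vec\sigma(A\xi+Aw+Bu)-\vec\sigma(A\xi),\qquad w(0)=0 .$$
When $w\in\Delta\subseteq V$, the right side lies in $\Delta$. Indeed, its inactive coordinates vanish, and by (4) its active coordinates satisfy the class relations. The equation can therefore be solved within $\Delta$, and uniqueness gives $X_t\subseteq\xi(t)+\Delta$.

Hence $W_t=V=\Delta$. For $w\in V$, the vector $Aw+Bu$ has zero inactive coordinates and satisfies the class relations, which gives (a). Part (b) follows from (4), since $X_t\subseteq\xi(t)+V$ and $(0,x_0)\in M$. ∎

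**Lemma 4.2** If $W_t=\mathbb R^n$, then $[A,B]\in\mathcal B_{n,n+m}$ and $W_{t^+}=\mathbb R^n$.

*Proof.* If $\operatorname{Im}[A,B]$ lay in a proper synchrony subspace, so would every value of $\vec\sigma(Ax+Bu)$, and hence so would $W_t$. This proves the first claim. By Proposition 4.1, $W_{t^+}$ is a synchrony subspace containing $\operatorname{Im}[A,B]$, so it is $\mathbb R^n$. ∎

## 5. Proofs of the main results

We begin with two obstructions. Both use the fact that an equivalence class of nets is finite.

**Lemma 5.1** (a) If (2) fails, then $\Sigma$ is neither observable nor identifiable.

(b) If a proper subspace contains $\vec\sigma(Ax+Bu)$ for all reachable $x$ (including $x_0$) and all $u$, then $\Sigma$ is not identifiable.

*Proof.* (a) Take $v\ne0$ in $\ker A\cap\ker C$ or in $\mathcal O_{\rm c}(A,C)$. In the first case, adding $v$ to the state changes neither right side of (1). In the second, the units spanning $\mathcal O_{\rm c}(A,C)$ affect neither the other units nor the output. So the states $x_0+sv$, $s\in\mathbb R$, are all indistinguishable.

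(b) By (a) we may assume (2). Let $H$ be a hyperplane containing the subspace, and take $v\notin H$. For $\kappa\ne0$, let $D_\kappa$ be the linear map that fixes $H$ pointwise and sends $v$ to $\kappa v$. If $x(t)$ is a trajectory of $\Sigma$, then $D_\kappa^{-1}x(t)$ is a trajectory of $(AD_\kappa,B,CD_\kappa,D_\kappa^{-1}x_0)$ with the same input and output. These nets are pairwise distinct because $(Av,Cv)\ne0$. ∎

The next lemma uses the standard device of running two realizations in parallel.

**Lemma 5.2** Let $\Sigma$ be span-reachable and satisfy (2), and let $\tilde\Sigma$ be an i/o equivalent net with $\tilde n\le n$ units. Then $\tilde n=n$, and there are $T_t\in\Lambda^n$ such that, for every input,
$$AT_t=T_{t^+}\tilde A,\qquad B=T_{t^+}\tilde B,\qquad CT_t=\tilde C,\qquad x(t)=T_t\tilde x(t). \tag{5}$$
In discrete time this holds for all large $t$. In continuous time it holds for all $t>0$, and $T_t$ does not depend on $t$.

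*Proof.* Consider only the times with $W_t=\mathbb R^n$. By Proposition 4.1 and Lemma 4.2, these are all $t>0$ in continuous time, and all $t$ from some $t_0\ge1$ onward in discrete time.

Let $\hat W_t$ be the space of Definition 3.2 for the net with state $(x,\tilde x)$, in which both parts receive the same input. It is spanned by vectors with entries $0,\pm1$ and disjoint supports, which we call *blocks*. It projects onto $W_t=\mathbb R^n$. So each unit of $\Sigma$ lies in a block, and no two lie in the same block.

The space $N_t=\{w\mid(w,0)\in\hat W_t\}$ is spanned by those $e_i$ whose block contains no unit of $\tilde\Sigma$. By i/o equivalence, $\hat W_t\subseteq\ker[C,-\tilde C]$, so $N_t\subseteq\ker C$. Proposition 4.1(a) gives $AN_t\subseteq N_{t^+}$. The sum of the spaces $N_t$ is thus an $A$-invariant coordinate subspace of $\ker C$, and it is zero by (2).

Therefore each unit of $\Sigma$ shares its block with a unit of $\tilde\Sigma$. It follows that $\tilde n=n$ and that every block contains exactly one unit of each net. That is,
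$$\hat W_t=\{(T_tw,w)\mid w\in\mathbb R^n\}\quad\text{for some } T_t\in\Lambda^n .$$
In continuous time $\hat W_t$, and hence $T_t$, is constant.

The first two identities in (5) follow from Proposition 4.1(a), and the third from $\hat W_t\subseteq\ker[C,-\tilde C]$. Proposition 4.1(b) gives
$$Ax(t)=T_{t^+}\tilde A\tilde x(t)=AT_t\tilde x(t).$$
Also $Cx(t)=\tilde C\tilde x(t)=CT_t\tilde x(t)$. The last identity now follows from $\ker A\cap\ker C=0$. ∎

**Proof of Theorem 1.** *2 implies 1.* Apply Lemma 5.2, and let $t\to0$ in the last identity of (5).

*1 implies 3.* Condition (2) follows from Lemma 5.1(a). Put $R=\mathcal R(A,[B,Ax_0])$. For $x\in x_0+R$ we have $\vec\sigma(Ax+Bu)\in R$, so all trajectories stay in $x_0+R$. Lemma 5.1(b) gives $R=\mathbb R^n$.

*3 implies 2.* Since no unit is autonomous, no coordinate vanishes identically on $W$. By Proposition 4.1(b), $Ax_0$ satisfies every equation $w_i=\varepsilon w_j$ that holds on $W$, so $Ax_0\in W$. By Proposition 4.1(a), $W$ is $A$-invariant and contains $\operatorname{Im}B$. Hence $W\supseteq R=\mathbb R^n$. ∎

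In discrete time the matrices $T_t$ need not be constant. The group $G$ describes how they can vary.

**Lemma 5.3** Assume $[A,B]\in\mathcal B_{n,n+m}$ and $\ker A\cap\ker C=0$.

(a) The map $g\mapsto gA$ is injective on $G$, and $Ag=\varphi(g)A$ defines an automorphism $\varphi$ of $G$.

(b) Let $g,g'\in G$. If $T\in\Lambda^n$ transforms $(gA,B,C)$ into $(g'A,B,C)$ as in Definition 3.1, then $T\in G$ and $g'=T^{-1}g\,\varphi(T)$.

*Proof.* (a) If $gA=g'A$, then $g^{-1}g'[A,B]=[A,B]$. The rows of this matrix are nonzero and distinct up to sign, so $g=g'$. Thus $\varphi$ is well defined, and it is a homomorphism. If $\varphi(g)=I$, then $A(g-I)=0$ and $C(g-I)=0$, so $g=I$. As $G$ is finite, $\varphi$ is bijective.

(b) We have $T\in\Gamma$ and $AT=g^{-1}Tg'A$. For $a,b\in G$,
$$A\,(aTb)=\big(\varphi(a)g^{-1}\,T\,g'\varphi(b)\big)A .$$
So the set $S=GTG\subseteq\Gamma$ satisfies $AS\subseteq SA$. By maximality, $S\subseteq G$, and so $T\in G$. The formula for $g'$ follows from (a). ∎

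**Proof of Theorem 2.** Lemma 5.2 excludes nets with fewer than $n$ units. Lemma 5.3 applies, by Lemma 4.2.

Given $g,h_0\in G$, define $h_{t+1}=g\,\varphi(h_t)$. Along any trajectory of $\Sigma$,
$$h_{t+1}x(t+1)=\vec\sigma\big(g\varphi(h_t)(Ax(t)+Bu(t))\big)=\vec\sigma\big(gA\,h_tx(t)+Bu(t)\big).$$
Since $Ch_t=C$, this shows that
$$h_tx(t)\ \text{ is the trajectory of }\ (gA,B,C,h_0x_0),\ \text{ and its output is } Cx(t). \tag{6}$$
Taking $h_0=I$, we see that every $\Sigma_g$ is i/o equivalent to $\Sigma$. Taking $g=I$, we see that every state $hx_0$, $h\in G$, is indistinguishable from $x_0$.

Only the identity of $G$ fixes $x_0$. Indeed, if $hx_0=x_0$, then (6) with $g=I$ shows that $\varphi^t(h)$ fixes $X_t$ pointwise, and hence $W_t$. Choosing $t$ with $W_t=\mathbb R^n$ gives $h=I$.

(a) Let $\tilde\Sigma$ be an i/o equivalent net with $n$ units. Choose $\tau$ such that (5) holds for all $t\ge\tau-1$. After replacing $\tilde\Sigma$ by an equivalent net, we may assume $T_\tau=I$. For $t\ge\tau$, the matrices $g_t=T_tT_{t+1}^{-1}$ lie in $\Gamma$ by (5), and
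$$Ag_t=T_{t+1}\tilde A\,T_{t+1}^{-1}=g_{t+1}A .$$
So they all lie in $G$. With $g=g_\tau$, (5) gives $\tilde\Sigma=(gA,B,C,\tilde x_0)$ and $\tilde x(\tau)=x(\tau)$.

The map $h\mapsto g\varphi(h)$ is a bijection of $G$, so we can choose $h_0$ such that $h_\tau=I$. By (6), $h_tx(t)$ and $\tilde x(t)$ are trajectories of $(gA,B,C)$ with the same input and output, and they agree at time $\tau$. If two such trajectories agree at time $t+1$, their difference at time $t$ lies in $\ker A\cap\ker C=0$, because $\sigma$ is injective. Descending to time zero gives $\tilde x_0=h_0x_0$. Then $T=h_0$ transforms $\tilde\Sigma$ into $\Sigma_{g'}$, where $g'=h_0^{-1}g\varphi(h_0)$.

For uniqueness, suppose that $T$ transforms some $\Sigma_g$ into some $\Sigma_{g'}$. Then $T\in G$ by Lemma 5.3(b), and $Tx_0=x_0$. Hence $T=I$ and $g=g'$.

(b) If $x'$ is indistinguishable from $x_0$, then by (a) some $T$ transforms some $\Sigma_g$ into $(A,B,C,x')$. By Lemma 5.3(b), $T\in G$, so $x'=T^{-1}x_0\in Gx_0$. The converse, and the distinctness of the states $gx_0$, were shown above. By (a), $\Sigma$ is identifiable exactly when $|G|=1$.

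(c) Let $G$ act on itself on the right by $g\cdot T=T^{-1}g\varphi(T)$. By (a) and Lemma 5.3, the classes of triples correspond to the orbits of this action, and the stabilizer of $g$ is $\operatorname{Aut}(gA,B,C)$. The orbit sizes $|G|/|\operatorname{Aut}(gA,B,C)|$ add up to $|G|$. This is the stated formula, since equivalent triples have conjugate automorphism groups. One of its terms is $1/|\operatorname{Aut}(A,B,C)|$, which gives the last assertion. ∎

**Proof of Theorem 3.** (a) Suppose $\mathcal R(A,B)\ne\mathbb R^n$ and take $x_0=0$. All reachable states $x$, and the corresponding values $\vec\sigma(Ax+Bu)$, lie in $\mathcal R(A,B)$. So the net is not span-reachable, and by Lemma 5.1(b) it is not identifiable. Condition (2) is necessary for identifiability by Lemma 5.1(a).

Suppose now that $\mathcal R(A,B)=\mathbb R^n$, and let $x_0$ be arbitrary. In continuous time, Proposition 4.1 gives $W\supseteq\mathcal R(A,B)$. In discrete time it gives $W_t\supseteq R_t$ by induction, with $R_t$ as in Remark 3.3. So the net is span-reachable.

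Assume (2) as well. In continuous time, Theorem 1 gives identifiability. In discrete time, the vectors fixed by all of $G$ form a synchrony subspace containing $\operatorname{Im}B$. This subspace is $A$-invariant, because $\varphi(g)Aw=Agw$ and $\varphi$ is onto. It is therefore $\mathbb R^n$. So $G=\{I\}$, and Theorem 2 applies.

(b) If $[A,B]\notin\mathcal B_{n,n+m}$, then by Lemmas 4.2 and 5.1(b) the net is neither span-reachable nor identifiable, for any $x_0$. Assume $[A,B]\in\mathcal B_{n,n+m}$. It is enough to prove span-reachability for almost every $x_0$. The rest then follows from Theorems 1 and 2 and Lemma 5.1(a).

In continuous time, whenever $i\ne j$ and $B_i=\varepsilon B_j$, the equation $A_ix_0=\varepsilon A_jx_0$ defines a hyperplane. For $x_0$ outside these hyperplanes, Proposition 4.1(b) shows that $W$ is a coordinate subspace. By Proposition 4.1(a), it contains $\mathcal R_{\rm c}(A,B)=\mathbb R^n$.

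In discrete time, regard $x_i(t)$ and $z_i(t)=A_ix(t)+B_iu(t)$ as functions of $x_0$ and the inputs jointly. Suppose that $1,x_1(t),\dots,x_n(t)$ are linearly independent, as they are for $t=0$. Since $[A,B]\in\mathcal B_{n,n+m}$, the $z_i(t)$ are then nonconstant and distinct up to sign, and **IIP** gives linear independence at time $t+1$. So these statements hold for all $t$.

For each $t<n$, $i\neq j$ and $\varepsilon$, fix inputs for which $z_i(t)-\varepsilon z_j(t)$ is a nonzero analytic function of $x_0$. The zero sets of these finitely many functions have measure zero. For $x_0$ outside them, Proposition 4.1(b) shows that $W_1,\dots,W_n$ are coordinate subspaces. Proposition 4.1(a) and Remark 3.3 then give $W_n\supseteq\mathcal R_{\rm c}(A,B)=\mathbb R^n$. ∎

**Proof of Corollary 3.4.** An observable net satisfies (2), by Lemma 5.1(a). If it is also span-reachable, it is identifiable, by Theorem 1 or Theorem 2(b). Given two i/o equivalent nets of this kind, apply this to one that has at least as many units as the other. Conversely, equivalent nets are i/o equivalent because $\vec\sigma$ commutes with $\Lambda^n$. ∎

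## 6. Proof of Proposition 2.2

Only **IIP** needs proof. We use the following case of a theorem of Ax [7, Theorem 3].

*Let $q_1,\dots,q_r$ be germs of holomorphic functions at $0\in\mathbb C^d$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(q_1,\dots,q_r,e^{q_1},\dots,e^{q_r})$ has transcendence degree at least $r+\rho$ over $\mathbb C$, where $\rho$ is the generic rank of the Jacobian matrix of $q$.*

Let $f_1,\dots,f_l\in\mathcal F_d$ be nonconstant and distinct up to sign. Extend them to a finite list $f_1,\dots,f_N$ in $\mathcal F_d$ that contains the coordinate functions $v_1,\dots,v_d$, and in which every $f_k$ is a real linear combination of $1$, the $v_j$, and the $\sigma(f_j)$. This is possible because each element of $\mathcal F_d$ is built in finitely many steps. All these functions are analytic on $\mathbb R^d$, and we identify them with their germs at $0$.

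*The case $\sigma=\tanh$.* Modulo constants, the $f_k$ generate a free abelian group. Choose integer combinations $q_1,\dots,q_r$ of them that form a basis, and write $f_k=\alpha_k\cdot q+\beta_k$ with $\alpha_k\in\mathbb Z^r$ and $\beta_k\in\mathbb R$. The Jacobian of $q$ has rank $d$, because the $v_j$ are in the list.

The field $\mathbb C(v,e^{2q})$ contains every $\tanh f_k$, and hence every $f_k$ and $q_j$. By Ax's theorem applied to $2q$, its $d+r$ generators are algebraically independent. A relation $c_0+\sum_{k\le l}c_k\tanh f_k=0$ is a rational equation in the $e^{2q_j}$, so it holds identically. Thus
$$c_0+\sum_{k\le l}c_k\tanh(\alpha_k\cdot w+\beta_k)=0\qquad\text{for all } w\in\mathbb R^r .$$
These affine functions of $w$ are nonconstant and distinct up to sign. Since $\tanh$ has property **IP** [14], all the $c_k$ vanish.

*The case $\sigma=\arctan$.* Put $h_k=\arctan f_k$. Choose among $h_1,\dots,h_N$ a basis $q_1,\dots,q_r$ of their rational span modulo constants. Each $f_k$ is then a real affine function of $(v,q)$, and
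$$e^{2\mathrm ih_k}=\frac{1+\mathrm if_k}{1-\mathrm if_k}\in\mathbb C(v,q).$$
Separating real and imaginary parts on $\mathbb R^d$ shows that the $d+r$ functions $v,\,2\mathrm iq$ are rationally independent modulo constants. By Ax's theorem, $\mathbb C(v,q,e^v)$ has transcendence degree at least $2d+r$. So $v,q$ are algebraically independent.

For $k\le l$, the $2l$ polynomials $1\pm\mathrm if_k$ in $(v,q)$ have degree one, and no two are proportional. Indeed, if $1+\mathrm if=\kappa(1+\mathrm if')$ with $f,f'$ real and nonconstant, the linear parts show that $\kappa$ is real, and the real parts then give $\kappa=1$ and $f=f'$. By unique factorization, no nontrivial product of integer powers of $e^{2\mathrm ih_1},\dots,e^{2\mathrm ih_l}$ is constant.

Thus $h_1,\dots,h_l$ are rationally independent modulo constants. Their coordinate vectors in the basis $q$ are rational, so they are also independent over $\mathbb R$. Since $1,q_1,\dots,q_r$ are linearly independent over $\mathbb R$, so are $1,h_1,\dots,h_l$. ∎

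## References

[1] Aguiar, M., and A. Dias, "Synchrony and anti-synchrony in weighted networks," arXiv:2006.14269, 2020.

[2] Albertini, F., and P. Dai Pra, "Forward accessibility for recurrent neural networks," *IEEE Trans. Automatic Control* **40**(1995): 1962-1968.

[3] Albertini, F., and E.D. Sontag, "For neural networks, function determines form," *Neural Networks* **6**(1993): 975-990.

[4] Albertini, F., and E.D. Sontag, "Identifiability of discrete-time neural networks," *Proc. European Control Conference*, Groningen, 1993, pp. 460-465.

[5] Albertini, F., and E.D. Sontag, "State observability in recurrent neural networks," *Systems and Control Letters* **22**(1994): 235-244.

[6] Albertini, F., and E.D. Sontag, "Uniqueness of weights for recurrent nets," *Proc. Mathematical Theory of Networks and Systems*, Regensburg, 1993.

[7] Ax, J., "On Schanuel's conjectures," *Annals of Mathematics* **93**(1971): 252-268.

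[8] Defourneau, T., and M. Petreczky, "Realization theory of recurrent neural networks and rational systems," arXiv:1903.05609, 2019.

[9] Fefferman, C., "Reconstructing a neural net from its output," *Revista Matemática Iberoamericana* **10**(1994): 507-555.

[10] van der Geer, G., and M. van der Vlugt, "Supersingular curves of genus 2 over finite fields of characteristic 2," *Mathematische Nachrichten* **159**(1992): 73-81.

[11] Nagano, T., "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan* **18**(1966): 398-404.

[12] Nijholt, E., N. Sieben, and J.W. Swift, "Invariant synchrony and anti-synchrony subspaces of weighted networks," arXiv:2206.00094, 2022.

[13] Sussmann, H.J., "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.* **180**(1973): 171-188.

[14] Sussmann, H.J., "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Networks* **5**(1992): 589-593.

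[15] Vanelli, M., and J.M. Hendrickx, "Local identifiability of networks with nonlinear node dynamics," arXiv:2412.08472.

[16] Vlačić, V., and H. Bölcskei, "Affine symmetries and neural network identifiability," *Advances in Mathematics* **376**(2021): 107485.
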